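\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fdr}{\operatorname{FDR}}
\newcommand{\fdp}{\operatorname{FDP}}
\newcommand{\pow}{\operatorname{Power}}
\newcommand{\eset}{\mathcal{E}}
\newcommand{\eeset}{\widehat{\mathcal{E}}}
\newcommand{\cand}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\eps}{\varepsilon}

\title{Exact False Discovery Rate Control in Gaussian Networks\\ at the Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

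\begin{abstract}
Gaussian graphical models are a standard description of brain, gene, and microbial networks, where the number of samples $n$ is often close to the number of nodes $p$. Methods based on sample partial correlations, such as the knock-off estimator of Yu, Kaufmann, and Lederer, then retain only $n-p$ degrees of freedom. Lasso-based methods avoid this loss, but their guarantees are asymptotic and require sparsity. We construct an estimator that controls the false discovery rate in finite samples for every covariance matrix and that, on sparse and well-conditioned graphs with $s$ edges, attains the optimal detection boundary $\sqrt{2\log(p^2/s)/n}$ whenever $n\ge(1-o(1))p$. Matching lower bounds show that finding edges of strength $\rho$ under such a guarantee takes $(1+o(1))\max\{p,\,2\log(p^2/s)/\rho^2\}$ samples.
\end{abstract}

\section{Introduction}

Interactions among genes, brain regions, or microbial species are commonly summarized by a Gaussian graphical model. The rows of the data matrix $X\in\mathbb R^{n\times p}$ are then independent draws from $\mathcal N_p(0,\Sigma)$, where $\Sigma$ is positive definite. With $\Omega:=\Sigma^{-1}$, the edge set $\eset$ consists of those among the $m:=p(p-1)/2$ unordered pairs $e=\{i,j\}$ for which
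\[
\omega_e:=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}
\]
is nonzero. Since $-\omega_e$ is the partial correlation of the two nodes, we call $|\omega_e|$ the strength of the edge. An estimator $\eeset$ of $\eset$ is judged by its false discovery rate and its power,
\[
\fdr:=\E[\fdp],\qquad \fdp:=\frac{|\eeset\setminus\eset|}{|\eeset|\vee1},\qquad \pow:=\frac{\E|\eeset\cap\eset|}{|\eset|\vee 1}.
\]

\citet{YKL} compare each sample partial correlation with a simulated knock-off, which leads to their estimators KO and KO+. Their main theorem states that KO+ has $\fdr\le q$ if $n>p$ and if the conditional and the marginal dependence graphs coincide. That condition excludes band graphs, and the theorem makes no statement about power. They stress the case $n\approx p$, and they leave general covariance matrices and $p>n$ open.

FDR control for general $\Sigma$ is available today by several methods. Our question is how much power it has to cost. Partial correlations spend $p$ observations on adjusting for the other nodes, and one might expect that a guarantee for all $\Sigma$, including dense and nearly singular ones, forces this expense. We show that it does not.

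We make three contributions.
\begin{enumerate}
\item We show that KO, KO+, and the standard finite-sample methods based on conditional tests have only trivial power when $s$ edges have strengths below $\sqrt{2\log(p^2/s)/(n-p)}$ (Theorem~\ref{thm:old}).
\item We construct a polynomial-time estimator with $\fdr\le q$ in finite samples for every $\Sigma$ (Theorem~\ref{thm:fdr}). On sparse, well-conditioned graphs, its power tends to one above $\sqrt{2\log(p^2/s)/n}$. This holds in the whole range $n>p$, including $n=p+1$, and also for $n=p-o(p)$ (Theorem~\ref{thm:power}).
\item We prove that neither the constant $2$ nor the threshold $n/p=1$ can be improved (Theorem~\ref{thm:lower}). This determines the optimal sample size to first order (Corollary~\ref{cor}).
\end{enumerate}

\paragraph{Related literature}
\citet{LM} report a problem in the proof of the KO+ theorem. That proof passes from the symmetry of each null statistic to the independence of all null signs, and \citet{Zhang} shows that marginal symmetry does not justify the knockoff+ threshold in general. We do not use the theorem.

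The closest results are three finite-sample guarantees for arbitrary $\Sigma$. The procedure of \citet{BY} can be applied to partial correlations \citep{DP}. \citet{FL} improve on it by conditional calibration. Both fall under Theorem~\ref{thm:old}. The GGM knockoff filter of \citet{LM} is proved valid for $n\ge2p$; by construction, it selects either no edge or at least $p/(2q)$ edges. In a different direction, \citet{Liu} allows $p\gg n$ but obtains asymptotic control under sparsity. For one regression coefficient, \citet{SJ} gain power from sparsity without assuming it, and \citet{BFZ} study the limits of testing in dense models. In the Gaussian sequence model, the sharp boundary for multiple testing is due to \citet{ACR}. We know of no earlier estimator that is valid for all $\Sigma$ and is proved to attain the optimal boundary when $n\asymp p$.

Several of our tools are known. Screening and testing on separate samples follows \citet{WR}, and our screening statistic is that of \citet{JG}. Estimating a power series term by term is the idea of higher-order bias correction \citep{Robins}; see \citet{FWZ} and \citet{CK} for inverse covariance matrices and \citet{KV} for traces of powers. \citet{CLZ} study the sample log-determinant. One of our lower bounds adapts second-moment calculations for spiked models \citep{OMH,PWBM}. The new step is a finite-sample check on the smallest population eigenvalue that still works at $n\approx p$. It lets us bound the remainder of the series from the data.

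\paragraph{Outline of the paper}
Section~\ref{sec:motivation} quantifies the power loss of existing methods. Section~\ref{sec:method} describes the new estimator and states its guarantees, and Section~\ref{sec:discussion} discusses them. Appendix~\ref{app:intuition} gives intuition, and Appendix~\ref{app:proofs} contains all proofs. Limits are taken as $p\to\infty$, with $n$ and $\Sigma$ depending on $p$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $S:=X^\top X$.

\section{Motivation}\label{sec:motivation}

Let $n>p$, and let $S_{-e}$ collect all entries of $S$ except $S_{ij}=S_{ji}$. This statistic is sufficient under the hypothesis $\Omega_{ij}=0$. We consider the following estimators at a level $q\in(0,1)$, each a function of $S$ and of independent randomization:
\begin{enumerate}
\item[(i)] KO and KO+;
\item[(ii)] the procedures of \citet{BH} and \citet{BY}, applied to any p-values that are valid conditionally on $S_{-e}$, such as those of the usual t-tests;
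\item[(iii)] any estimator with $\E[\mathbf 1\{e\in\eeset\}/(|\eeset|\vee1)\mid S_{-e}]\le q/m$ whenever $e\notin\eset$, which includes the dBH and dBY procedures of \citet{FL}.
\end{enumerate}

\begin{theorem}[Loss of $p$ observations]\label{thm:old}
Fix $\eps\in(0,1)$. Suppose that the graph has $s$ edges, $1\le s\le p^{3/2}$, and that $\rho:=\max_e|\omega_e|$ satisfies
\[
\rho\to0\qquad\text{and}\qquad (n-p)\rho^2\le2(1-\eps)\log(p^2/s).
\]
Then each estimator in (i)--(iii) has $\pow\le\fdr+o(1)$.
\end{theorem}

This is no better than ignoring the data and returning the complete graph with probability $q$. At $n=p+1$, the conclusion holds for every vanishing edge strength, for example for a path with $\rho=1/\log p$. The estimator below has power tending to one on that path already for $\rho=\sqrt{3\log p/p}$.

\section{Method}\label{sec:method}

Our estimator screens for candidate edges, certifies that a working model is not far from the truth, and then confirms the candidates. We call it SCC.

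\subsection{The SCC Strategy}

Fix a level $q\in(0,1)$ and set $\alpha:=q/3$. Choose an even integer $K\ge2$, an integer $h\ge1$ with $Kh<n$, and an integer $L$ with
\[
2\le L\le p\qquad\text{and}\qquad g:=p-\lfloor p/L\rfloor\le n.
\]
Split the data into a screening sample of size $n_0:=n-Kh$ and $K$ folds of size $h$. Denote their uncentered sample covariance matrices by $\hS_0$ and $\hS_1,\dots,\hS_K$.

\medskip\noindent\textit{Step 1: Screening.}
From the screening sample, and by any rule, compute a positive definite matrix $\hO$, a set $\cand$ of candidate pairs, and signs $\sigma_e\in\{\pm1\}$ for $e\in\cand$. Let $\kappa$ be the condition number of $\hO$, and define
\[
H:=\hO^{1/2},\qquad \Gamma:=H\Sigma H,\qquad \Delta:=I-\Gamma,\qquad D_k:=I-H\hS_kH\quad(1\le k\le K).
\]
The unknown matrix $\Delta$ is the error of the working model $\hO$. Given the screening sample, $D_1,\dots,D_K$ are independent and unbiased for it.

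\medskip\noindent\textit{Step 2: Certifying the spectrum.}
Let $\chi^2_{h,\alpha}$ be the lower $\alpha$-quantile of $\chi^2_h$, and set
\[
b:=4\bigl(1+\sqrt{p/h}\bigr)^2,\qquad B:=b\Bigl(1\vee\frac{h}{\chi^2_{h,\alpha}}\Bigr),\qquad v^2:=\frac{2K}{h}\,B^{2K}\Bigl(1+\frac{p+1}{h}\Bigr)^K.
\]
The first check guards against $\|\Gamma\|>B$:
\begin{equation}\label{check1}
\|H\hS_1H\|\le b.
\end{equation}

The second check guards against $\lambda_{\min}(\Gamma)<1/L$. Fix in advance $L$ disjoint blocks of $\lfloor p/L\rfloor$ nodes, and let $J_1,\dots,J_L$ be their complements. Let $U_l\in\mathbb R^{p\times g}$ be an orthonormal basis for the span of the columns of $H^{-1}$ indexed by $J_l$, and put $D_{k,l}:=U_l^\top D_kU_l$. Let $c$ and $u^2$ be the mean and the variance of $\sum_{j=n-g+1}^{n}\log\chi^2_j$, the summands being independent. Define
\[
\widehat F:=\frac1L\sum_{l=1}^L\Bigl\{\log\det(\hO^{-1})_{J_lJ_l}-\log\det S_{J_lJ_l}+c-\sum_{k=1}^{K-1}\frac1k\tr(D_{1,l}\cdots D_{k,l})\Bigr\},
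\]
where $S$ is computed from all $n$ observations. The check is
\begin{equation}\label{check2}
\widehat F+\frac{u+Kv\sqrt p}{\sqrt\alpha}<F_0:=\frac12\log\frac{L}{24B\kappa}-\frac K2.
\end{equation}

\medskip\noindent\textit{Step 3: Confirming the candidates.}
Let $a_i$ be the $i$th column of $H$ scaled to unit length. Put $P_0:=I$ and $P_k:=D_1\cdots D_k$. For $e=\{i,j\}\in\cand$ with $i<j$, define
\[
W_e:=\sigma_e\sum_{k=0}^{K-1}a_i^\top P_ka_j-\frac L2\bigl(a_i^\top P_Ka_i+a_j^\top P_Ka_j\bigr).
\]
The confirmed candidates are
\[
\cand^+:=\{e\in\cand:W_e\ge t_*\},\qquad t_*:=(K+L)v/\sqrt\alpha.
\]
SCC returns $\eeset:=\cand^+$ if \eqref{check1} and \eqref{check2} hold and $|\cand^+|\ge|\cand|/2$. Otherwise, it returns $\eeset:=\emptyset$.

\subsection{Mathematical Support}

The error guarantee needs no condition on the graph, on the spectrum of $\Sigma$, or on the quality of Step~1.

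\begin{theorem}[Exact FDR control]\label{thm:fdr}
For every positive definite $\Sigma$, every $q\in(0,1)$, all $K,h,L$ as above, and every screening rule, SCC satisfies $\fdr\le q$. This remains true if every selected pair with $\sigma_e\omega_e\le0$ is counted as false. If $\eeset_0$ is any estimator computed from the same data with FDR at most $q_0$, then $\eeset\cup\eeset_0$ has FDR at most $q+q_0$.
\end{theorem}

For power, we use the following \emph{lasso screening} with parameters $\lambda,\eta>0$. For each $j$, let $\gamma^j$ minimize $\gamma^\top\hS_0\gamma+2\lambda\sum_{i\ne j}|\gamma_i|$ subject to $\gamma_j=1$. Let $\widehat\Theta$ have the columns $\gamma^j/\{(\gamma^{j})^\top\hS_0\gamma^j+\lambda\sum_{i\ne j}|\gamma^j_i|\}$, and let
\[
\widehat T:=\widehat\Theta+\widehat\Theta^\top-\widehat\Theta^\top\hS_0\widehat\Theta
\]
be the de-sparsified nodewise lasso of \citet{JG}. Obtain $\hO$ from $\widehat T$ by setting to zero all off-diagonal entries of absolute value below $(\log p)/\sqrt n$; if the result is not positive definite, take $\hO:=I$. For $r\in\{1,2,4,\dots\}$ with $r\le p^{3/2}$, set
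\[
Z_e:=\frac{\sqrt{n_0}\,\widehat T_{ij}}{(\hO_{ii}\hO_{jj})^{1/2}},\qquad \tau_r:=\sqrt{2\log(p^2/r)},\qquad \cand_r:=\{e:|Z_e|\ge(1+\eta)\tau_r\}.
\]
Take $\sigma_e:=\operatorname{sign}(Z_e)$ and $\cand:=\cand_{\hat r}$, where $\hat r$ is the largest such $r$ with $|\cand_r|\ge r/2$. If there is none, take $\cand:=\emptyset$.

\begin{theorem}[Optimal power]\label{thm:power}
Fix $q,\eps\in(0,1)$, $\delta\in(0,1/2]$, and $M\ge1$, and suppose that $\liminf n/p\ge1$. Run SCC with lasso screening, a fixed even $K>1/\delta$, $\eta:=\eps/10$, $h:=\lfloor\eta n/K\rfloor$, and $\lambda:=c_M\sqrt{\log p/n_0}$ for a sufficiently large constant $c_M$. Let $L$ be the largest integer with
\begin{equation}\label{eq:L}
L\le(\log p)^{1/5}\qquad\text{and}\qquad 2L(p-n)\le p.
\end{equation}
Then
\[
\frac{\E|\eeset\cap\mathcal S|}{|\mathcal S|}\to1,
\]
uniformly over all $\Sigma$ with eigenvalues in $[1/M,M]$ and maximal degree at most $p^{1/2-\delta}$, and over all nonempty $\mathcal S\subset\eset$ such that
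\[
n\,\omega_e^2\ge2(1+\eps)\log(p^2/|\mathcal S|)\qquad\text{for all }e\in\mathcal S.
\]
\end{theorem}

The choice $\mathcal S=\eset$ gives $\pow\to1$. Edges outside $\mathcal S$ may be arbitrarily weak, and the estimator does not know $|\mathcal S|$. Since $q$ can be any positive constant, the last part of Theorem~\ref{thm:fdr} upgrades every valid method: for an arbitrarily small increase of its level, it keeps all of its discoveries and gains the power of Theorem~\ref{thm:power}.

Both requirements on $n$ are necessary. For a graph $G$ with adjacency matrix $A_G$ and for $\rho>0$, write $\Omega_G:=I-\rho A_G$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider any estimator, possibly randomized.
\begin{enumerate}
\item[(a)] Fix $\eps\in(0,1)$. Let $d$ and $s$ be positive integers with $d\le\sqrt p$ and $s\le pd/4$. Suppose that $d\rho\to0$ and $n\rho^2\le2(1-\eps)\log(p^2/s)$. Then there is a graph $G$ with $s$ edges and maximal degree at most $d$ such that $\pow\le\fdr+o(1)$ at $\Omega_G$.
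\item[(b)] Suppose that the estimator has $\fdr\le q$ for every $\Sigma$. Let $G$ be a graph with at least one edge, all edges lying among $k$ nodes, and let $\Omega_G$ be positive definite. If $n\le p-k-3$, then at $\Omega_G$,
\[
\fdr+1-\pow\ge(1-q)^2\sqrt{1-\frac{n+1}{p-k-1}}.
\]
\item[(c)] For an estimator as in (b), a single edge, $n=p+1$, and $\rho^2=O(\log p/p)$, there is a constant $c'>0$ such that $\fdr+1-\pow\ge c'(1-q)^2/\sqrt{\log p}$ at $\Omega_G$ for all large $p$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal sample size]\label{cor}
Fix $\delta\in(0,1/2]$. Let $d\le p^{1/2-\delta}$ and $s=o(pd)$ be positive integers, and let $0<\rho\le1/(2d)$. Let $\mathcal M$ be the set of $\Sigma$ with eigenvalues in $[1/2,2]$, maximal degree at most $d$, and exactly $s$ edges, each of strength at least $\rho$. Call $n$ \emph{sufficient} if, for every $q\in(0,1)$, there are estimators with $\fdr\le q$ for all positive definite $\Sigma$ and $\inf_{\mathcal M}\pow\to1$. Set
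\[
n^*:=\max\Bigl\{p,\ \frac{2\log(p^2/s)}{\rho^2}\Bigr\}.
\]
Then $n$ is sufficient if $\liminf n/n^*>1$, and it is not sufficient if $\liminf n/n^*<1$.
\end{corollary}

For $\rho\to0$, Theorem~\ref{thm:old} shows that the estimators of Section~\ref{sec:motivation} need the sum of the two terms in $n^*$. In terms of the detectable edge strength, they lose the factor $\sqrt{n/(n-p)}$, which is unbounded as $n/p\to1$.

\section{Discussion}\label{sec:discussion}

When $n\ge(1-o(1))p$, requiring FDR control for every covariance matrix leaves the detection boundary of sparse graphs unchanged. When $n\le(1-\eps)p$, the same requirement at a small level rules out full power, even for a single strong edge.

The power statement is asymptotic, and the constants in Steps 2 and 3 are very conservative. At the dimensions of current biological studies, SCC alone should be expected to return the empty graph, so it should be used only in the union of Theorem~\ref{thm:fdr}. Theorem~\ref{thm:lower}(c) shows that convergence at $n=p+1$ is slow for every valid estimator, but our constants can surely be reduced. We also rely on Gaussianity, and we do not determine the FDR of KO+ itself.

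\appendix

\section{Further Intuition}\label{app:intuition}

Step~3 estimates the first $K$ terms of the series $\Gamma^{-1}=I+\Delta+\Delta^2+\cdots$. The remainder can be large only if $\Delta^K$ is large, which the folds can measure, or if $\Gamma$ has a very small eigenvalue. The smallest sample eigenvalue cannot rule out the latter, because it is close to zero for $n\approx p$ even when $\Gamma=I$.

The log-determinant is more informative. An eigenvalue $1/L$ lowers it by $\log L$, but at $n=p$ its standard deviation is of order $\sqrt{\log p}$. Deleting a fraction $1/L$ of the nodes reduces the standard deviation to order $\sqrt{\log L}$, while a typical deletion preserves an eigenvalue of order $1/L$. The shift therefore dominates the noise as soon as $L\to\infty$. The trace terms in $\widehat F$ prevent the other eigenvalues from offsetting the shift.

Finally, multiplicity is dealt with in Step~1, on almost all of the data. Step~3 tests each candidate only at the constant level $q/3$, and a small fraction of the data suffices for that.

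\section{Proofs}\label{app:proofs}

We prove the FDR guarantee first, then the power guarantee, and then the negative results. Throughout, $\F$ is the $\sigma$-field generated by the screening sample and the output of Step~1, and $\Gamma_l:=U_l^\top\Gamma U_l$.

\subsection{FDR Control}

One variance bound serves both Step~2 and Step~3.

\begin{lemma}[Products of folds]\label{lem:var}
If $\|\Gamma\|\le B$, then for every $\F$-measurable matrix $A$ and $1\le k\le K$,
\[
\E[P_k\mid\F]=\Delta^k\qquad\text{and}\qquad\Var\bigl(\tr(AP_k)\mid\F\bigr)\le v^2\|A\|_F^2.
\]
The same holds with $D_{1,l}\cdots D_{k,l}$ and $I-\Gamma_l$ in place of $P_k$ and $\Delta$.
\end{lemma}

\begin{proof}
We condition on $\F$. The mean follows from the independence of the folds. The matrix $I-D_j$ is the sample covariance of $h$ independent $\mathcal N(0,\Gamma)$ vectors. The Gaussian fourth-moment formula and $\|\Delta\|\le B$ give, for any fixed matrix $A'$,
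\[
\Var\tr(A'D_j)\le\frac{2B^2}{h}\|A'\|_F^2,\qquad \E D_j^2=\Delta^2+\frac{\Gamma^2+\Gamma\tr\Gamma}{h}\preceq\beta I,
\]
where $\beta:=B^2(1+(p+1)/h)$. Hence, multiplying a matrix on either side by an independent $D_j$ increases its expected squared Frobenius norm by at most the factor $\beta$. The Efron--Stein inequality \citep[Theorem~3.1]{BLM} bounds the variance by the sum of the expected variances in each single fold:
\[
\Var\tr(AP_k)\le\frac{2B^2}{h}\sum_{j=1}^k\E\|D_{j+1}\cdots D_kAD_1\cdots D_{j-1}\|_F^2\le\frac{2kB^2\beta^{k-1}}{h}\|A\|_F^2\le v^2\|A\|_F^2.
\]
The argument applies to the $D_{j,l}$ as well, because $\|\Gamma_l\|\le B$ and $g\le p$.
\end{proof}

The statistic $\widehat F$ estimates
\[
F:=\frac1L\sum_{l=1}^L\tr f(\Gamma_l),\qquad f(x):=-\log x-\sum_{k=1}^{K-1}\frac{(1-x)^k}{k}=\int_x^1\frac{(1-t)^{K-1}}{t}\,dt.
\]
This quantity separates accurate working models from those with a small eigenvalue.

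\begin{lemma}[Separation]\label{lem:sep}
If $\|\Gamma\|\le B$ and $\lambda_{\min}(\Gamma)<1/L$, then $F\ge F_0$. If $\|\Delta\|\le1/2$, then $F\le p\|\Delta\|^K$.
\end{lemma}

\begin{proof}
Since $K$ is even, the integral shows that $f\ge0$ on $(0,\infty)$ and that $f(x)\le|1-x|^K$ for $x\ge1/2$. The second claim follows because $\|I-\Gamma_l\|\le\|\Delta\|$.

For the first claim, we may assume $L>24B\kappa$, as otherwise $F_0\le0\le F$. Take a unit vector $w$ with $w^\top\Gamma w<1/L$. Let $x^l$ be the vector $Hw$ with the coordinates in $J_l$ set to zero, and let $r_l:=H^{-1}x^l$. The $x^l$ have disjoint supports, so
\[
\sum_{l}\|r_l\|^2\le\|H^{-1}\|^2\|Hw\|^2\le\kappa.
\]
At least half of the indices $l$ therefore satisfy $\|r_l\|^2\le2\kappa/L$, which is less than $1/4$. For these, $w_l:=w-r_l=H^{-1}(Hw-x^l)$ lies in the range of $U_l$, has $\|w_l\|\ge1/2$, and satisfies
\[
w_l^\top\Gamma w_l\le2w^\top\Gamma w+2B\|r_l\|^2\le6B\kappa/L.
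\]
Thus $\lambda_{\min}(\Gamma_l)\le24B\kappa/L<1$. Since $f(x)\ge\log(1/x)-K$ on $(0,1]$ and $f\ge0$, we get $\tr f(\Gamma_l)\ge(2F_0)\vee0$ for these indices. The remaining terms of $F$ are nonnegative.
\end{proof}

\begin{lemma}[Error of $\widehat F$]\label{lem:det}
We have $\widehat F=F+\zeta+\zeta'$, where $\E\zeta^2\le u^2$ and where $\E[(\zeta')^2\mid\F]\le K^2v^2p$ on the event $\|\Gamma\|\le B$. If $2L(p-n)\le p$, then $g\le n$ and $u^2\le6+6\log(2L)$.
\end{lemma}

\begin{proof}
Let $V_l$ consist of the columns of $H^{-1}$ indexed by $J_l$. Then $V_l^\top\Gamma V_l=\Sigma_{J_lJ_l}$ and $V_l^\top V_l=(\hO^{-1})_{J_lJ_l}$, so that $\det\Gamma_l=\det\Sigma_{J_lJ_l}/\det(\hO^{-1})_{J_lJ_l}$. The decomposition thus holds with
\begin{align*}
\zeta&:=\frac1L\sum_l\Bigl\{c-\log\frac{\det S_{J_lJ_l}}{\det\Sigma_{J_lJ_l}}\Bigr\},\\
\zeta'&:=\frac1L\sum_l\sum_{k=1}^{K-1}\frac1k\tr\bigl\{(I-\Gamma_l)^k-D_{1,l}\cdots D_{k,l}\bigr\}.
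\end{align*}
Note that $\hO$ has cancelled from $\zeta$, which is why $S$ may reuse the screening sample. Each determinant ratio in $\zeta$ is distributed as a product of independent $\chi^2_{n-g+1},\dots,\chi^2_n$ variables \citep[Theorem~3.2.15]{Mui}. Minkowski's inequality gives the bound on $\zeta$. Together with Lemma~\ref{lem:var} for $A=I$, it also gives the bound on $\zeta'$.

If $n\ge p(1-\frac1{2L})$, then $g-1\le p(1-\frac1L)\le p(1-\frac1{2L})^2\le n(1-\frac1{2L})$. Hence $n-g+1\ge n/(2L)>0$. The variance of $\log\chi^2_j$ is the trigamma function at $j/2$, which is at most $2/j+4/j^2\le6/j$. Summing over $n-g+1\le j\le n$ finishes the proof.
\end{proof}

When the spectrum is in the certified range, $W_e$ is biased in the safe direction. Define
\[
\theta_e:=\sigma_ea_i^\top\Gamma^{-1}a_j=\sigma_e\Omega_{ij}/(\hO_{ii}\hO_{jj})^{1/2}.
\]

\begin{lemma}[One-sided bias]\label{lem:bias}
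If the eigenvalues of $\Gamma$ lie in $[1/L,B]$, then for every $e\in\cand$,
\[
\theta_e-2L\|\Delta\|^K\le\E[W_e\mid\F]\le\theta_e\qquad\text{and}\qquad\Var(W_e\mid\F)\le(K+L)^2v^2.
\]
\end{lemma}

\begin{proof}
Put $y_i:=\Delta^{K/2}a_i$. The algebraic identity $\Gamma^{-1}=\sum_{k=0}^{K-1}\Delta^k+\Delta^{K/2}\Gamma^{-1}\Delta^{K/2}$ and Lemma~\ref{lem:var} yield
\[
\E[W_e\mid\F]=\theta_e-\sigma_ey_i^\top\Gamma^{-1}y_j-\frac L2\bigl(\|y_i\|^2+\|y_j\|^2\bigr).
\]
The first claim follows from $|y_i^\top\Gamma^{-1}y_j|\le\frac L2(\|y_i\|^2+\|y_j\|^2)\le L\|\Delta\|^K$. By Lemma~\ref{lem:var} with rank-one matrices $A$, each bilinear form in $W_e$ has conditional standard deviation at most $v$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
We count a candidate as false if $\theta_e\le0$, which includes all non-edges. Let $\mathcal Z:=\{\zeta\ge-u/\sqrt\alpha\}$. Lemma~\ref{lem:det} and Chebyshev's inequality give $\Prob(\mathcal Z^c)\le\alpha$. We distinguish three $\F$-measurable cases.

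\emph{Case 1: $\|\Gamma\|>B$.} The quadratic form of $H\hS_1H$ at a leading unit eigenvector of $\Gamma$ is conditionally distributed as $\|\Gamma\|\chi^2_h/h$. So \eqref{check1} holds with conditional probability at most $\Prob(\chi_h^2\le hb/B)\le\alpha$.

\emph{Case 2: $\|\Gamma\|\le B$ and $\lambda_{\min}(\Gamma)<1/L$.} Here $F\ge F_0$ by Lemma~\ref{lem:sep}. Hence, \eqref{check2} and $\mathcal Z$ together imply $\zeta'<-Kv\sqrt{p/\alpha}$. By Lemma~\ref{lem:det}, this has conditional probability at most $\alpha$.

\emph{Case 3: the eigenvalues of $\Gamma$ lie in $[1/L,B]$.} By Lemma~\ref{lem:bias} and Chebyshev's inequality, each false candidate belongs to $\cand^+$ with conditional probability at most $\alpha$. A nonempty output has at least $|\cand|/2$ elements, so $\E[\fdp\mid\F]\le2\alpha$.

In every case, $\E[\fdp\cdot\mathbf 1_{\mathcal Z}\mid\F]\le2\alpha$. Therefore $\fdr\le3\alpha=q$. The last claim holds because the FDP of a union is at most the sum of the two FDPs.
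\end{proof}

\subsection{Power}

We work in the setting of Theorem~\ref{thm:power}. For uniformity, it suffices to argue along an arbitrary sequence of admissible pairs $(\Sigma,\mathcal S)$. The assumption $\liminf n/p\ge1$ and \eqref{eq:L} imply $L\to\infty$. We take $p$ large enough that $L\ge2$ and $p\le2n$; then $g\le n$ by Lemma~\ref{lem:det}. Call a candidate \emph{clear} if
\[
\sqrt n\,\sigma_e\omega_e\ge(\log p)^{1/4}.
\]
The next lemma shows that Steps 2 and 3 keep the clear candidates of any accurate screening rule. It does not use sparsity.

\begin{lemma}[Confirmation]\label{lem:keep}
Suppose that there are a constant $\kappa_0$ and events $\mathcal A\in\F$ with $\Prob(\mathcal A)\to1$ on which $\|\Delta\|^K\le1/n$, $\kappa\le\kappa_0$, and at least $3|\cand|/4$ candidates are clear. Then
\[
\max_e\Prob\bigl(e\text{ is a clear candidate and }e\notin\eeset\bigr)\to0.
\]
\end{lemma}

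\begin{proof}
Since $h\asymp n$ and $p/h=O(1)$, we have $B=O(1)$ and $v=O(n^{-1/2})$. On $\mathcal A$, the eigenvalues of $\Gamma$ eventually lie in $[1/2,3/2]\subset[1/L,B]$.

An $h\times p$ standard Gaussian matrix has norm at most $\sqrt h+\sqrt p+x$ with probability at least $1-e^{-x^2/2}$ \citep[Theorem~II.13]{DS}. With $x=\sqrt h/2$, we find on $\mathcal A$ that $\|H\hS_1H\|\le\frac32(\frac32+\sqrt{p/h})^2\le b$ with conditional probability tending to one. This is \eqref{check1}.

On $\mathcal A$, Lemma~\ref{lem:sep} gives $0\le F\le p/n\le2$. By Lemma~\ref{lem:det}, the left-hand side of \eqref{check2} is thus $O_{\Prob}(\sqrt{\log L})$, whereas $F_0\ge\frac12\log L-O(1)$ on $\mathcal A$. So \eqref{check2} also holds with probability tending to one.

On $\mathcal A$, a clear candidate satisfies
\[
\theta_e=\sigma_e\omega_e\bigl(a_i^\top\Gamma^{-1}a_i\cdot a_j^\top\Gamma^{-1}a_j\bigr)^{1/2}\ge\tfrac23(\log p)^{1/4}/\sqrt n.
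\]
By \eqref{eq:L}, both $t_*=O(L/\sqrt n)$ and $2L\|\Delta\|^K\le2L/n$ are of smaller order. Lemma~\ref{lem:bias} and Chebyshev's inequality give $\Prob(W_e<t_*\mid\F)\le\pi_p$ for a deterministic $\pi_p=O(L^2/\sqrt{\log p})=o(1)$. By Markov's inequality, more than a third of the clear candidates fail with conditional probability at most $3\pi_p$. Otherwise, $|\cand^+|\ge\frac23\cdot\frac34|\cand|=|\cand|/2$. A union bound over these events completes the proof.
\end{proof}

\begin{lemma}[Screening]\label{lem:screen}
Lasso screening satisfies the assumptions of Lemma~\ref{lem:keep}, and
\[
\min_{e\in\mathcal S}\Prob(e\text{ is a clear candidate})\to1.
\]
\end{lemma}

\begin{proof}
Let $d\le p^{1/2-\delta}$ be the maximal degree. We use Lemma~1 of \citet{JG}: if the eigenvalues of $\Sigma$ lie in $[1/M,M]$, $(d+1)\log p/n_0\to0$, and $c_M$ is large enough, then there is a constant $C$ such that, with probability tending to one,
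\begin{equation}\label{eq:JG}
\max_{i,j}\bigl|\widehat T_{ij}-\Omega_{ij}+(\Omega(\hS_0-\Sigma)\Omega)_{ij}\bigr|\le C(d+1)\frac{\log p}{n_0}.
\end{equation}
In our setting, the right-hand side is $o(n^{-1/2})$.

\emph{The linear term.} Define $\xi_{ij}:=-\sqrt{n_0}\,(\Omega(\hS_0-\Sigma)\Omega)_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$, and write $\xi_e$ for $e=\{i,j\}$. Up to its sign, this is a centered and normalized sum of $n_0$ independent products of two standard normals with correlation $\omega:=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$. Such a product has the law of $\frac{1+\omega}2Y_1^2-\frac{1-\omega}2Y_2^2$ with independent standard normals $Y_1,Y_2$. Thus $\Var\xi_{ij}=1+\omega^2\le2$. Since $\log\E e^{y(Y_1^2-1)}\le y^2/(1-2|y|)$ for $|y|<1/2$, the sub-gamma tail bound \citep[Section~2.4]{BLM} gives
\begin{equation}\label{eq:tail}
\Prob\Bigl(|\xi_{ij}|>\sqrt{2(1+\omega^2)x}+2x/\sqrt{n_0}\Bigr)\le2e^{-x}\qquad(x>0).
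\end{equation}
Let $\mathcal A_1$ be the event that \eqref{eq:JG} holds and $\max_{i,j}|\xi_{ij}|\le4\sqrt{\log p}$. Taking $x=3\log p$ shows that $\Prob(\mathcal A_1)\to1$.

\emph{The working model.} On $\mathcal A_1$, we have $\max_{i,j}|\widehat T_{ij}-\Omega_{ij}|=O(\sqrt{\log p/n})$, which is eventually below $(\log p)/\sqrt n$. The thresholded matrix then vanishes wherever $\Omega$ does, and its other entries err by at most $2(\log p)/\sqrt n$. Its operator-norm distance to $\Omega$ is thus at most $2(d+1)(\log p)/\sqrt n=O(n^{-\delta}\log n)$. For large $p$, it is therefore positive definite and equals $\hO$, and $\kappa\le2M^2$. Moreover, $\Gamma$ has the same eigenvalues as $\Sigma^{1/2}\hO\Sigma^{1/2}$, so $\|\Delta\|\le M\|\hO-\Omega\|$. As $K\delta>1$, we get $\|\Delta\|^K\le1/n$ eventually. Finally, uniformly in $e$ on $\mathcal A_1$,
\begin{equation}\label{eq:Z}
Z_e=(1+o(1))\bigl(\sqrt{n_0}\,\omega_e+\xi_e+o(1)\bigr).
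\end{equation}

\emph{Most candidates are clear.} Note that $\sqrt{\log p}\le\tau_r\le2\sqrt{\log p}$ for $1\le r\le p^{3/2}$. Suppose that $\mathcal A_1$ holds, that $e\in\cand_r$, and that $\sqrt n\,\sigma_e\omega_e<(\log p)^{1/4}$. By \eqref{eq:Z}, $\sigma_e(\sqrt{n_0}\,\omega_e+\xi_e)\ge(1+\eta-o(1))\tau_r>0$. For large $p$, this implies
\[
|\xi_e|\ge(1+\eta/2)\tau_r\qquad\text{and}\qquad\sqrt{n_0}\,|\omega_e|\le4\sqrt{\log p}.
\]
Let $N_r$ be the number of pairs with these two properties. The second property is deterministic and forces $\omega_e=o(1)$. For $x=(1+\eta/2)\tau_r^2/2$, the threshold in \eqref{eq:tail} is then $(1+o(1))\sqrt{1+\eta/2}\,\tau_r<(1+\eta/2)\tau_r$. Hence,
\[
\E N_r\le p^2(r/p^2)^{1+\eta/2}\le r\,p^{-\eta/4}.
\]
There are $O(\log p)$ values of $r$. By Markov's inequality, the event $\mathcal A:=\mathcal A_1\cap\{N_r\le r/8\text{ for all }r\}$ has probability tending to one. On $\mathcal A$, either $\cand$ is empty, or at most $\hat r/8\le|\cand|/4$ candidates are not clear. This proves the first claim.

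\emph{Strong edges are candidates.} Let $s:=|\mathcal S|\le p^{3/2}$, and let $r$ be the power of two with $s/2<r\le s$, so that $\tau_r=(1+o(1))\tau_s$. We have $n_0\ge(1-\eta)n$ and $(1-\eta)(1+\eps)\ge(1+2\eta)^2$. Thus $\sqrt{n_0}\,|\omega_e|\ge(1+2\eta)\tau_s$ for all $e\in\mathcal S$. Define
\[
\mathcal S':=\{e\in\mathcal S:|\xi_e|\le(\log p)^{1/4}\}.
\]
On $\mathcal A_1$ and for large $p$, \eqref{eq:Z} shows that every $e\in\mathcal S'$ lies in $\cand_r$ and has $\sigma_e=\operatorname{sign}(\omega_e)$. Chebyshev's inequality gives $\Prob(e\notin\mathcal S')\le2/\sqrt{\log p}$ for $e\in\mathcal S$, and so $|\mathcal S'|\ge s/2\ge r/2$ with probability tending to one. On these events, $\hat r\ge r$ and $\cand\supset\cand_r\supset\mathcal S'$, and all elements of $\mathcal S'$ are clear. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Lemmas~\ref{lem:keep} and~\ref{lem:screen} give $\min_{e\in\mathcal S}\Prob(e\in\eeset)\to1$. It remains to average over $e\in\mathcal S$.
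\end{proof}

\subsection{Lower Bounds}

Theorem~\ref{thm:old} and Theorem~\ref{thm:lower}(a) rest on the same change of measure, applied with $n-p+2$ and with $n$ observations. Let $A_e$ be the adjacency matrix of the single edge $e=\{i,j\}$.

\begin{lemma}[Change of measure]\label{lem:com}
For $0\le t\le\rho$, let $\mathbb Q_t$ be the law of $N$ independent centered Gaussian vectors with precision matrix $\Omega_0-tA_e$, together with independent auxiliary variables whose law does not depend on $t$. Fix $\eps\in(0,1)$. If $\|\Omega_0-I\|+\rho\to0$, $\ell\to\infty$, and $N\rho^2\le2(1-\eps)\ell$, then uniformly over all events $\mathcal B$,
\[
\mathbb Q_\rho(\mathcal B)\le e^{(1-\eps/2)\ell}\,\mathbb Q_0(\mathcal B)+o(1).
\]
\end{lemma}

\begin{proof}
The laws of a single vector form an exponential family with statistic $x_ix_j$. Its log-partition function $\psi$ satisfies $\psi''(t)=\Var_t(x_ix_j)=1+o(1)$, uniformly on $[0,\rho]$. Under $\mathbb Q_\rho$, the log-likelihood ratio $\log(d\mathbb Q_\rho/d\mathbb Q_0)$ has mean $N\int_0^\rho t\psi''(t)\,dt\le(1-\eps+o(1))\ell$ and variance $N\rho^2\psi''(\rho)=O(\ell)$. It thus exceeds $(1-\eps/2)\ell$ with probability $O(1/\ell)$. Splitting $\mathcal B$ according to this event gives the claim.
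\end{proof}

For a graph with $s$ edges, $1\le s\le p^{3/2}$, put $\ell:=\log(p^2/s)$, $r:=s\log p$, and $\mathcal B_e:=\{e\in\eeset,\ |\eeset|\le r\}$. Since $|\eeset|>r$ implies $\fdp\ge1-1/\log p$,
\begin{equation}\label{eq:pow}
\pow\le\fdr+\frac1{\log p}+\frac1s\sum_{e\in\eset}\Prob(\mathcal B_e).
\end{equation}
We also note that
\begin{equation}\label{eq:small}
e^{(1-\eps/2)\ell}\,r/p^2\le p^{-\eps/4}\log p\to0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:old}]
Fix an edge $e$, and let $\bar e$ denote the other $p-2$ nodes. The matrix $Q:=S_{ee}-S_{e\bar e}S_{\bar e\bar e}^{-1}S_{\bar ee}$ is independent of $(S_{e\bar e},S_{\bar e\bar e})$. It is distributed as the Gram matrix of $N:=n-p+2$ independent bivariate Gaussian vectors with precision matrix $\Omega_{ee}$ \citep[Theorem~3.2.10]{Mui}. The sample partial correlation is $R_e=Q_{12}/\sqrt{Q_{11}Q_{22}}$.

Define $\Prob^*$ by setting the off-diagonal entry of this bivariate precision matrix to zero, keeping the laws of $(S_{e\bar e},S_{\bar e\bar e})$ and of the randomization. Under $\Prob^*$, we have $R_e^2\sim\mathrm{Beta}(\frac12,\frac{n-p+1}2)$, and $R_e$ is symmetric and independent of $(Q_{11},Q_{22},S_{e\bar e},S_{\bar e\bar e})$, hence of $S_{-e}$. The conditional law of $S$ given $S_{-e}$ is therefore the same as under the hypothesis $\Omega_{ij}=0$. We claim that
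\[
\Prob^*(\mathcal B_e)\le3r/m.
\]

For the estimators in (ii), $\mathcal B_e$ forces the p-value of $e$ to be at most $r/m$. For those in (iii), use $\mathbf 1_{\mathcal B_e}\le r\,\mathbf 1\{e\in\eeset\}/(|\eeset|\vee1)$.

For (i), recall that KO and KO+ draw $m$ independent knock-offs $R^\circ_{e'}$ whose squares have the law $\mathrm{Beta}(\frac12,\frac{n-p}2)$. They assign to each pair the score $(|R_{e'}|\vee|R^\circ_{e'}|)\operatorname{sign}(|R_{e'}|-|R^\circ_{e'}|)$. They select the scores of at least $\hat t$, where $\hat t$ is such that at most $q|\eeset|$ scores are at most $-\hat t$. On $\mathcal B_e$, we thus have $|R_e|\ge\hat t$, and at most $2r$ knock-offs satisfy $|R^\circ_{e'}|\ge|R_e|$. Under $\Prob^*$, the $|R^\circ_{e'}|$ are independent of $|R_e|$ and stochastically larger. If all $m+1$ variables had the same law, the rank of $|R_e|$ would be uniform. Hence $\Prob^*(\mathcal B_e)\le(2r+1)/(m+1)$, and the claim holds.

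After rescaling the two coordinates and possibly changing a sign, $\Prob^*$ and $\Prob$ are the laws $\mathbb Q_0$ and $\mathbb Q_{|\omega_e|}$ of Lemma~\ref{lem:com} with $\Omega_0=I_2$. Since $N\rho^2=(n-p)\rho^2+o(1)$, the lemma applies after a slight decrease of $\eps$. With \eqref{eq:small}, it gives $\max_{e\in\eset}\Prob(\mathcal B_e)\to0$. Now use \eqref{eq:pow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\mathcal G_s$ be the set of graphs with $s$ edges and maximal degree at most $d$, and let $\Prob_G$ be the law under $\Omega_G$. A graph with fewer than $s$ edges has at most $2s/d\le p/2$ nodes of degree $d$. For large $p$, it thus has at least $\binom{\lceil p/2\rceil}{2}-s\ge p^2/10$ non-edges that can be added without violating the degree bound. Hence $\mathcal G_s$ is nonempty, and $s|\mathcal G_s|\ge p^2|\mathcal G_{s-1}|/10$. Since $\sum_e\mathbf 1_{\mathcal B_e}\le r$,
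\[
\frac1{s|\mathcal G_s|}\sum_{G\in\mathcal G_s}\sum_{e\in G}\Prob_{G-e}(\mathcal B_e)\le\frac1{s|\mathcal G_s|}\sum_{G'\in\mathcal G_{s-1}}\sum_e\Prob_{G'}(\mathcal B_e)\le\frac{10r}{p^2}.
\]
Apply Lemma~\ref{lem:com} with $N=n$ and $\Omega_0=\Omega_{G-e}$; its error term is uniform because $\|\Omega_{G-e}-I\|\le d\rho$. By \eqref{eq:small}, the corresponding average of $\Prob_G(\mathcal B_e)$ tends to zero. So the last term of \eqref{eq:pow} is $o(1)$ for some $G\in\mathcal G_s$.

(b) Let the edges lie among the first $k$ nodes, and put $p':=p-k$. For $\gamma>0$ and $\nu$ uniform on the unit sphere of $\mathbb R^{p'}$, define
\[
w:=(\sqrt\rho\,\mathbf 1_k,\ \gamma\nu),\qquad\Omega^\nu:=\Omega_G+ww^\top.
\]
The matrix $\Omega^\nu$ is positive definite and vanishes on every edge of $G$. Let $\Lambda$ be the likelihood ratio of the mixture over $\nu$ with respect to $\Prob_G$, and let $\phi:=|\eeset\cap G|/(|\eeset|\vee1)$. Under $\Omega^\nu$, we have $\phi\le\fdp$, so $\E_G[\Lambda\phi]\le q$. Under $\Omega_G$, we have $1-\phi=\fdp+\mathbf 1\{\eeset=\emptyset\}$. The Cauchy--Schwarz inequality yields
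\begin{equation}\label{eq:cs}
(1-q)^2\le\E_G[\Lambda^2]\,\E_G[1-\phi]\le\E_G[\Lambda^2]\,(\fdr+1-\pow).
\end{equation}

We now bound $\E_G[\Lambda^2]$. Put $z:=\Omega_G^{-1/2}w$. In coordinates where $\Prob_G$ is standard normal, one observation $x$ has the likelihood ratio $(1+\|z\|^2)^{1/2}e^{-(z^\top x)^2/2}$. The norm of $z$ does not depend on $\nu$. If $z'$ is built from an independent copy $\nu'$, a Gaussian integral therefore gives
\[
\E_G[\Lambda^2]=\E\,(1-y^2)^{-n/2},\qquad y:=\frac{z^\top z'}{1+\|z\|^2}=\frac{a+\gamma^2t}{1+a+\gamma^2},
\]
where $t:=\nu^\top\nu'$ and $a:=\rho\sum_{i,j\le k}(\Omega_G^{-1})_{ij}\ge0$. Write $y=\mu t+(1-\mu)y_0$ with $y_0:=a/(1+a)$ and $\mu:=\gamma^2/(1+a+\gamma^2)$. Every $\mu\in(0,1)$ arises from some $\gamma$. By the convexity of $-\log(1-y^2)$,
\[
\E_G[\Lambda^2]\le(1-y_0^2)^{-(1-\mu)n/2}\;\E\,(1-t^2)^{-\mu n/2}.
\]
Since $t^2\sim\mathrm{Beta}(\frac12,\frac{p'-1}2)$, the last expectation equals $\mathrm{Be}(\frac12,\frac{p'-1-\mu n}2)/\mathrm{Be}(\frac12,\frac{p'-1}2)$, where $\mathrm{Be}$ is the beta function. Log-convexity of the gamma function gives $\sqrt{\pi/x}\le\mathrm{Be}(\frac12,x)\le\sqrt{\pi/(x-1/2)}$ for $x>1/2$. Thus, whenever $\mu n<p'-2$,
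\begin{equation}\label{eq:second}
\E_G[\Lambda^2]\le(1-y_0^2)^{-(1-\mu)n/2}\sqrt{\frac{p'-1}{p'-2-\mu n}}.
\end{equation}
Insert this in \eqref{eq:cs} and let $\mu\to1$.

(c) Displays \eqref{eq:cs} and \eqref{eq:second} do not use the restriction $n\le p-k-3$. Here $k=2$ and $y_0\le a=2\rho/(1-\rho)$. For $\mu:=1-1/\log p$, the first factor in \eqref{eq:second} is $O(1)$, and $p'-2-\mu n=(p+1)/\log p-5$. Hence $\E_G[\Lambda^2]=O(\sqrt{\log p})$, and \eqref{eq:cs} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sufficiency follows from Theorem~\ref{thm:fdr} and from Theorem~\ref{thm:power} with $\mathcal S=\eset$. For the converse, pass to a subsequence along which $n\le(1-\eps)n^*$ for some $\eps\in(0,1)$ and the same term attains the maximum in $n^*$. Since $d\rho\le1/2$, we have $\Omega_G^{-1}\in\mathcal M$ for every $G\in\mathcal G_s$.

If the second term attains the maximum, then $\rho^2\le4\log p/p$, and so $d\rho\to0$. Theorem~\ref{thm:lower}(a) gives $\inf_{\mathcal M}\pow\le q+o(1)$.

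If $n^*=p$, choose $s$ edges within $\lceil s/\binom{d+1}2\rceil$ disjoint cliques of size $d+1$. They lie among $k\le2s/d+d+1=o(p)$ nodes. Theorem~\ref{thm:lower}(b) gives $1-\pow\ge(1-q)^2\sqrt\eps-q-o(1)$ at this graph, which is bounded away from zero for small $q$.
\end{proof}

\end{document}
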